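# Power-Minimizing Routing With Startup Costs: A Constant Approximation for Homogeneous Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider single-path routing of $K$ demands of arbitrary sizes in an undirected network, where link $e$ consumes power $\sigma_e+\mu_ex^\alpha$ under load $x>0$ and none when idle. The exponent $\alpha>1$ is fixed. For homogeneous networks, in which $\sigma_e/\mu_e$ is the same on all links, the best published approximation ratio that is independent of the startup costs is $O(\log^\alpha K)$. We give a randomized polynomial-time algorithm with expected ratio $O(\log\min\{h,K\})$ on homogeneous networks that have no $h$-node clique minor. This is a constant on planar networks and on every family that excludes a fixed minor. For networks that are not homogeneous, the ratio grows by the spread of the values $\max\{1,(\sigma_e/\mu_e)^{1/\alpha}\}$, whereas earlier bounds grow with their maximum. We also prove that the logarithmic factor is tight in the worst case with respect to the Steiner forest and convex lower bounds.**

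***Index Terms*—Approximation algorithms, excluded minors, routing, speed scaling, startup cost.**

## I. Introduction

A link that scales its speed to its traffic pays a fixed amount of power for being on, and a superlinear amount for the traffic it carries. The first term rewards concentrating traffic and the second rewards spreading it. Andrews, Fernández Anta, Zhang, and Zhao [1] formulated the resulting routing problem. For uniform demands, they obtained a constant approximation without startup costs, and the ratio $O(1+\max_e(\sigma_e/\mu_e)^{1/\alpha})$ with them. They also state a hardness bound of $\log^{1/4}N$ for homogeneous networks on $N$ nodes.

We show that this obstacle requires a rich topology. In a homogeneous network, startup costs add only a factor logarithmic in the order of the largest clique minor. On planar networks, the constant approximation is therefore recovered for startup costs of any magnitude.

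### A. Previous Work

Without startup costs, Bampis *et al.* [2] sharpened the constant of [1], and Makarychev and Sviridenko [3] obtained a constant for arbitrary demands. With arbitrary startup costs, Emek *et al.* [4] achieved $O(1+\max_e(\sigma_e/\mu_e)^{1/\alpha})$ for arbitrary demands. This order has since been matched online [5], [6]. For subadditive costs, an $O(\log K)$-approximation was recently given in [7].

For homogeneous networks, Andrews, Antonakopoulos, and Zhang [8] found a polylogarithmic approximation, which Antoniadis *et al.* [9] improved to $O(\log^\alpha K)$. A constant is known when all demands share a sink [10]. For general demand pairs, we know of no published improvement on [9], even in planar networks.

When $\alpha=1$, one can route in a light spanner, as Mansour and Peleg observed [11], and minor-free graphs have light subset spanners [12]. This is insufficient for $\alpha>1$, because a spanner gives no control over congestion.

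Our proof borrows several ideas. Buying capacity for randomly chosen demands comes from [9], where it is analyzed through cut sampling [13]. Routing by load-dependent prices follows [14], [15]. Buying a path only when there is no short detour is the greedy spanner rule [16], and charging purchases to the loss of earlier ones resembles its dynamic version [17]. The potential in Lemma 7 adapts the cluster-diameter arguments for light spanners [18]–[20]. Our contribution is to combine these so that no logarithm is lost to sampling, to the number of distance scales, or to congestion.

## II. Model and Results

The input is a connected undirected graph $G$ on $N$ nodes and $K\ge2$ demands. Demand $i$ has a positive integer size $d_i$ and needs a single path from $s_i$ to $t_i$. A routing with link loads $x_e$ costs $\sum_ef_e(x_e)$, where $f_e(0)=0$ and $f_e(x)=\sigma_e+\mu_ex^\alpha$ for $x>0$. Here $\sigma_e\ge0$, $\mu_e>0$, and $\alpha>1$ is a fixed rational. The minimum cost is $\mathrm{Opt}$. Hidden constants depend only on $\alpha$, and logarithms are binary.

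Define
$$q_e=\max\{1,(\sigma_e/\mu_e)^{1/\alpha}\},\qquad R=\frac{\max_eq_e}{\min_eq_e}.$$
Homogeneous networks have $R=1$. Let $h$ be the least integer such that $G$ has no $h$-node clique minor. Planar graphs have $h\le5$.

*Theorem 1:* There is a randomized polynomial-time algorithm that returns a single-path routing of expected cost $O(R\log\min\{h,K\})\cdot\mathrm{Opt}$. It does not need to know $h$.

For homogeneous networks, Theorem 1 improves the bound of [9] on all graphs and gives a constant whenever a fixed minor is excluded. On such graph families it is also at least as strong as the bounds of [1], [4] for arbitrary links, since $R\le\max_eq_e$. We claim no improvement when $R$ is comparable to $\max_eq_e$.

The argument is organized as follows.

- In Section III, we reduce the problem to rerouting a collection of lightly loaded paths whose ends lie on a cheap forest.
- In Section IV, we reroute these paths and prove Theorem 1.
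- In Section V, we show that no analysis based on the same two lower bounds can improve the logarithm.

We use four known results.

- **(K1)** If all demands are at least 1, the problem has a polynomial-time $O(\max_eq_e)$-approximation. The demands need not be integers [5, Theorem 1].
- **(K2)** A Steiner forest of cost at most twice the optimum of the fractional cut relaxation can be found in polynomial time [21].
- **(K3)** For every $D>0$, a weighted graph without an $h$-node clique minor has a random node partition with two properties. Nodes in the same part are within distance $D$, and any nodes $a,b$ are separated with probability $O(\log h)\operatorname{dist}(a,b)/D$ [22, Theorem 2].
- **(K4)** The same holds, with $O(\log 2M)$ in place of $O(\log h)$, for any finite metric whose balls of radius $D$ have at most $M$ points [23], [24].

The partitions appear only in the analysis.

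## III. Reduction to Lightly Loaded Paths

Replace $\sigma_e$ by $\max\{\sigma_e,\mu_e\}$ and round $q_e$ down to a power of two. This changes $R$, and the cost of every routing, by a constant factor. Then measure bandwidth in units of $\min_eq_e$. We may thus assume
$$f_e(x)=\sigma_e\bigl(1+(x/q_e)^\alpha\bigr)\quad(x>0),\qquad 1\le q_e\le R .$$

Since $f_e(x+x')\le2^{\alpha-1}(f_e(x)+f_e(x'))$, we can route a constant number of demand sets separately. By (K1), the demands larger than 1 can be routed at cost $O(R)\mathrm{Opt}$. From now on, all demands have size at most 1, so the load of any routing is at most $K$.

### A. Prices

Let $c_e=\sigma_e/q_e$ and $\Gamma=\lceil(1+K)^{\alpha-1}\rceil$. Define
$$p_e(x)=c_e\left\lceil\bigl(1+\min\{x,K\}/q_e\bigr)^{\alpha-1}\right\rceil,\qquad g_e(x)=x\,p_e(x).$$
The function $p_e$ is nondecreasing, and the definitions give
$$c_e\le p_e(x)\le\Gamma c_e,\qquad p_e(2x+1)=O(p_e(x)),\tag{1}$$
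$$g_e(x)=O(f_e(x)),\qquad f_e(x)\le Rc_e+g_e(x)\ \text{ for }x\le K.\tag{2}$$
For each constant $\varepsilon>0$, considering the cases $y\le\varepsilon x$ and $x<y/\varepsilon$ shows that
$$y\,p_e(x)\le\varepsilon g_e(x)+O_\varepsilon(g_e(y)).\tag{3}$$

Our procedures keep a *counter* $z_e$ on every link, initially zero. The current *price* of $e$ is $p_e(z_e)$, and $p(P)$ denotes the total current price of a link set $P$. An update adds some $a\le1$ to the counters of a set $P$. Its *charge* is $a\,p(P)$, evaluated before the update.

*Lemma 2:* There is a constant $C_0\ge1$ such that, after any sequence of updates, $\sum_eg_e(z_e)$ is at most $C_0$ times the total charge.

*Proof:* By (1), we have $\int_x^{x+a}p_e=O(a\,p_e(x))$ for $a\le1$. Also $\int_0^zp_e\ge(z/2)p_e(z/2)=\Omega(g_e(z))$. Sum the first estimate over all updates and apply the second. ■

We first compute a reference routing. Each demand $i$ in turn takes a currently cheapest path $P_i$ and adds $d_i$ to its counters. Let $y_e$ be the final loads, and let $x_e^*$ be optimal loads. Each demand could have used its optimal path, so the total charge is at most $\sum_ex_e^*p_e(y_e)$. Lemma 2, (3), and (2) now give
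$$\sum_ec_ey_e\le\sum_eg_e(y_e)=O(\mathrm{Opt}).\tag{4}$$
Subpaths of cheapest paths are cheapest. Hence (1) also gives, for all nodes $a,b$ on $P_i$,
$$c(P_i[a,b])\le\Gamma\operatorname{dist}_c(a,b).\tag{5}$$

### B. Cutting the Reference Paths

Fix a parameter $\beta\ge1$. Section IV stretches paths by an average factor $O(\beta)$. On heavily loaded links this could cost a factor $\beta^\alpha$, so we exempt most traffic on those links from rerouting.

*Lemma 3:* In polynomial time we can route some demands at total cost $O(R)\mathrm{Opt}$, find a forest $F$, and split the path $P_i$ of each remaining demand into *kept links* and link-disjoint subpaths called *requests*, such that:

1. $F$ and the union of the kept links both have $c$-cost $O(\beta)\mathrm{Opt}$;
2. the two ends of each request lie in the same tree of $F$;
3. if each request has the size of its demand, the total size $\ell_e$ of the requests through $e$ is at most $\min\{y_e,1/\beta\}$.

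*Proof:* By (K2), we can find a forest $F_0$ that connects all demand pairs and has $c(F_0)\le2\,\mathrm{Opt}$. Give link $e$ the capacity $b_e=\mathbf 1[e\in F_0]+\beta y_e$. Call two nodes equivalent if no cut of capacity less than 1 separates them. The vector $b$ is feasible for the cut relaxation of connecting every equivalence class. Thus (K2) and (4) give a forest $F$ that connects every class and has $c(F)=O(\beta)\mathrm{Opt}$.

Root a Gomory–Hu cut tree [25] for $b$. The classes are the components left after deleting its edges of value less than 1. For a class $Z$, let $S_Z$ consist of the top node of $Z$ and all its descendants. The cut around $S_Z$ has capacity less than 1. The reference paths that cross it therefore have total size less than $1/\beta$.

Each tree of $F_0$ lies in one class. In particular, $s_i$ and $t_i$ share a class $Z(i)$. If $P_i$ leaves $S_{Z(i)}$, route demand $i$ in $F_0$. Each tree of $F_0$ receives total size less than 1 in this way, so the cost is at most $2Rc(F_0)$.

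Every other demand $i$ keeps those links $e\in P_i$ that have $\beta y_e\ge1$ and both ends in $Z(i)$. The maximal subpaths formed by its other links are its requests. Their ends lie in $Z(i)$, which proves item 2. The kept links have $c$-cost at most $\beta\sum_ec_ey_e$, which completes item 1.

Item 3 is immediate if $\beta y_e<1$. Otherwise both ends of $e$ lie in one class $Z$. A demand $i$ that contributes to $\ell_e$ has $Z(i)\ne Z$, and $S_{Z(i)}$ meets $Z$. Classes are disjoint subtrees of the cut tree, so the top of $Z$ is below the top of $Z(i)$, and $Z(i)$ is disjoint from $S_Z$. Hence $P_i$ crosses the cut around $S_Z$, and $\ell_e<1/\beta$. ■

## IV. Approximation With Respect to the Excluded Minor

### A. The Algorithm

Let $A=3208\lceil C_0\rceil$. Reset the counters to zero, add 1 to the counters of $F$, and set $H=F$. The subgraph $H$ will grow. Distances are measured in $H$ under the current prices unless we say otherwise. We identify a request with its path $Q$.

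The algorithm runs in *stages* until all requests are routed. At the start of a stage, let $r$ be the least integer power of two such that some unrouted request has $p(Q)\le r$. During the stage, a request is *active* if it is unrouted and $p(Q)\le r$. Prices never fall, so the active set only shrinks. The stage ends when this set is empty, and successive stages have increasing values of $r$.

A stage consists of *rounds* and keeps an index $j$, initially 1. A round uses the parameters
$$\rho=j^2r,\qquad\Lambda=2000A\beta j\rho$$
and two operations.

- **Serve.** While some active request has its ends within distance $\Lambda$, route it on a cheapest path in $H$ and add its size to the counters of that path.
- **Buy$(Q)$.** Add the links of $Q$ to $H$, route the request on $Q$, and add 1 to the counters of $Q$. Then Serve.

A round has three steps.

1. Serve, and set $X=\emptyset$. While some active request $Q$ has an end $u$ at distance more than $\rho$ from $X$, add $u$ to $X$ and Buy$(Q)$. We call $Q$ the *witness* of $u$.
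2. Let $W$ be the total size now active. Repeat the following $400|X|$ times, or until no request is active: draw an active request with probability proportional to its size, and Buy it.
3. If the active size is now at most $7W/8$, call the round *successful* and increase $j$ by one.

Every round routes a request, and there are at most $KN$ requests, so the running time is polynomial. Each counter is at least the load that this procedure puts on its link, and every link of $H$ has counter at least 1. Just before each Buy, and at the end of each round, the ends of every active request are more than $\Lambda$ apart.

Let $\bar z$ and $\bar p$ be the final counters and prices. Our goal is to bound
$$\Phi=\sum_e\bar z_e\bar p_e=\sum_eg_e(\bar z_e).$$
Define the *budget* of a round as $\omega=r|X|$. The purchases of the round, excluding their Serve calls, have total charge at most $401\omega$.

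### B. Unsuccessful Rounds

We show that a round is likely either to succeed or to raise prices by much more than its budget.

*Lemma 4:* There is a constant $C_1$ such that the following holds whenever $\beta\ge C_1\log\min\{h,K\}$. Consider any moment of a round, and let $D=1700A\beta j\rho$. Let $Y$ be the set of ends of the requests that were active at the start of the stage. Then $Y$ has a random partition into parts of diameter at most $D$ that separates any $a,b$ with probability at most $\beta j\operatorname{dist}(a,b)/D$.

*Proof:* Treat the components of $H$ separately. If $h\le K$, apply (K3) to $H$.

Otherwise, consider a ball of radius $D$ and a path $P_i$ that meets it. Prices are at least $c$, so by (5) the part of $P_i$ between its first and last nodes in the ball has $c$-length at most $2\Gamma D$. Each request that defines $Y$ had price more than $r/2$ at the start of the stage. Its $c$-length thus exceeds $r/(2\Gamma)$. Hence at most $4\Gamma^2D/r+2$ such requests of demand $i$ have an end in the ball.

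The ball therefore contains at most $M=2K(4\Gamma^2D/r+2)$ points of $Y$. Now (K4) applies with the factor $O(\log K+\log\beta+\log j)$, which is at most $\beta j$ if $C_1$ is large enough. ■

For the rest of this section, assume $\beta\ge C_1\log\min\{h,K\}$. Define the *rise* of a round as
$$\Delta=\sum_ez'_e(p'_e-p_e),$$
where $p$ is taken at the start of step 2, and $z',p'$ at its end. Counters and prices are monotone, so
$$\sum_{\text{rounds}}\Delta\le\Phi.\tag{6}$$

*Lemma 5:* Condition on any history up to the end of step 1 of a round. With probability at least $1/2$, the round is successful or $\Delta\ge A\omega$.

*Proof:* If $W=0$, the round is successful. Assume $W>0$, and let $n=|X|\ge1$. Let $\mathcal Q$ be the set of requests active at the start of step 2. Give each end of a request in $\mathcal Q$ a weight equal to the total size of the requests in $\mathcal Q$ that end there. The total weight is $2W$.

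*Grouping the ends.* By step 1, these ends lie in a shortest-path forest of $H$ with root set $X$ and depth at most $\rho$. List the ends in each tree in depth-first order. Cut each list into consecutive *groups*: start a group with the next node, and extend it as long as its weight stays at most $W/n$.

Each group is a single node or has weight at most $W/n$. Two consecutive groups in a tree together weigh more than $W/n$, so there are at most $4n+n=5n$ groups.

Let $T_J$ be the minimal subtree that spans group $J$. It has diameter at most $2\rho$. Each link lies in at most two of these subtrees. Indeed, the ends below the link form an interval of the list, and a group whose subtree uses the link straddles a boundary of that interval.

*A property of the sample.* Call two disjoint sets $U,U'$ of groups a *heavy pair* if the requests of $\mathcal Q$ that join $U$ to $U'$ have total size at least $W/4$. Let $\mathcal E$ be the event that every heavy pair is joined by at least $25n$ drawn requests.

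Fix a heavy pair. As long as the active size exceeds $7W/8$, the next draw joins the pair with conditional probability at least $1/8$. Count each of the $400n$ trials as a hit if its draw joins the pair, or if the active size has already fallen to $7W/8$ or less. The number of hits stochastically dominates a binomial variable of mean $50n$. By the Chernoff bound, it is less than $25n$ with probability at most $e^{-50n/8}$. In an unsuccessful round, every hit is a draw that joins the pair. Therefore
$$\Pr[\text{the round is unsuccessful and }\mathcal E\text{ fails}]\le3^{5n}e^{-50n/8}<1/2.$$

It remains to show that an unsuccessful round in which $\mathcal E$ holds has $\Delta\ge A\omega$. Suppose instead that $\Delta<A\omega\le A\rho n$.

*Few groups and paths become expensive.* Call a group $J$ *damaged* if the price of $T_J$ increases by more than $16A\rho$ during step 2. Define damaged drawn requests in the same way.

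Counters on $H$ are at least 1, so the increases of the subtrees $T_J$ sum to at most $2\Delta$. Fewer than $n/8$ groups are thus damaged. None of them is a single node, so the requests of $\mathcal Q$ with an end in a damaged group have total size at most $W/8$.

Each draw adds 1 to the counters of its path. The increases of the drawn paths therefore sum to at most $\Delta$, and fewer than $n/16$ of them are damaged.

*A heavy pair that the sample misses.* Measure distances at the end of the round. Each undamaged group has diameter at most $18A\rho$, and each undamaged drawn path has price at most $17A\rho$. Choose one representative in each undamaged group. If an undamaged drawn request joins two undamaged groups, their representatives are within distance $53A\rho$.

The partition of Lemma 4 separates such representatives with probability at most $53/1700<1/32$. Assign each undamaged group to the part of its representative. For some outcome of the partition, the number of drawn requests that join undamaged groups in different parts is at most
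$$400n/32+n/16<25n.\tag{7}$$

A request whose ends lie in undamaged groups of the same part has its ends within distance $D+36A\rho\le\Lambda$, so it is no longer active. The size still active exceeds $7W/8$. Hence requests of $\mathcal Q$ of total size more than $3W/4$ join undamaged groups in different parts.

Divide the parts into two sides uniformly at random. For some division, size at least $3W/8$ joins the two sides. They form a heavy pair, and (7) contradicts $\mathcal E$. ■

### C. Successful Rounds

The budgets of the successful rounds can be charged mainly to the forest.

*Lemma 6:* In every execution,
$$\sum_{\text{successful rounds}}\omega\le\Phi/A+O(\bar p(F)).$$

The point is that the forest is not charged anew for each stage. We derive this from a statement about trees.

*Lemma 7:* Let $T$ be a tree with positive lengths and total length $L$. Let $\rho_1,\dots,\rho_t>0$ satisfy $\rho_{k+1}\ge2048A\rho_k$. Set $G_0=T$, and obtain $G_k$ from $G_{k-1}$ by adding a set $E_k$ of chords of length $A\rho_k$, each with a designated first end. Suppose that, in $G_{k-1}$:

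1. the first ends of distinct chords of $E_k$ are more than $\rho_k$ apart;
2. the two ends of each chord of $E_k$ are more than $17A\rho_k$ apart.

Then $\sum_k\rho_k|E_k|\le800L$.

*Proof:* Subdivide $T$ so that its edges have length at most $\rho_1/16$, and put $\rho_{t+1}=2048A\rho_t$. A *$k$-skeleton* is a family of nonempty node sets, with repetitions allowed, that has three properties:

- its intersection graph is connected;
- each set has diameter at most $\rho_{k+1}/16$ in $G_k$;
- each node is within distance $\rho_{k+1}/16$ of some set in $G_k$.

Its *weight* is the sum of the $G_k$-diameters of its sets. The edges of $T$ form a 0-skeleton of weight $L$. It suffices to turn any $(k-1)$-skeleton into a $k$-skeleton whose weight is smaller by at least $\rho_k|E_k|/800$.

Write $\rho=\rho_k$, $\eta=\rho/16$, and $\lambda=8A\rho$. Balls $B(a,\theta)$ are closed and taken in $G_{k-1}$. A set *crosses* a ball if it has nodes both inside and outside it.

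Let $a$ be an end of a chord of $E_k$, and let $\eta\le\theta\le\lambda$. Some set of the skeleton meets $B(a,\theta)$. By assumption 2, some set has a node outside this ball. By connectivity, some set crosses it. The radii at which a given set crosses form an interval no longer than its diameter. Hence the sets that meet $B(a,\theta)$ have weight at least
$$\int_\eta^\theta\#\{\text{sets crossing }B(a,s)\}\,ds\ \ge\ \theta-\eta.\tag{8}$$

Choose a maximal $E'\subseteq E_k$ whose first ends are pairwise more than $5\lambda$ apart in $G_k$. We describe two constructions and use the better one. Sets left unchanged do not gain weight, since distances in $G_k$ are at most those in $G_{k-1}$.

*First construction.* Assign each first end $u$ of $E_k$ to a first end of $E'$ within $G_k$-distance $5\lambda$. By (8), the sets that meet $B(u,\rho/4)$ weigh at least $3\rho/16$. By assumption 1, no set meets two of these balls.

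For each chord of $E'$, merge into one set all sets that meet the balls assigned to its first end. The merged set has $G_k$-diameter at most $2(5\lambda+\rho/4+\eta)\le11\lambda$. The weight drops by at least
$$3\rho|E_k|/16-11\lambda|E'|.\tag{9}$$

*Second construction.* Let $(u,v)\in E'$ have first end $u$, and consider the sets that meet $B(u,\lambda)$ or $B(v,\lambda)$. They lie within $G_k$-distance $A\rho+\lambda+\eta\le2\lambda$ of $u$, so different chords of $E'$ involve different sets. By assumption 2, no set meets both balls.

Case 1) For some $a\in\{u,v\}$ and $\theta\in[\lambda/4,\lambda]$, exactly one set $U$ crosses $B(a,\theta)$. Delete all sets contained in this ball. They include all sets that meet $B(a,\theta-\eta)$, so by (8) they weigh at least $\lambda/4-2\eta\ge\lambda/8$. They intersect only one another and $U$, so connectivity is preserved. Each of their nodes is within distance $2\lambda$ of $U$.

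Case 2) Otherwise, at least two sets cross each of these balls. By (8), the sets that meet $B(u,\lambda)$ weigh at least $7\lambda/4-\eta$, and the same holds for $v$. Merge all of them into one set, whose $G_k$-diameter is at most $2\lambda+2\eta+A\rho$. This saves at least $3\lambda/2-4\eta-A\rho\ge\lambda/8$.

The second construction thus saves at least $\lambda|E'|/8$ in total.

Both constructions preserve connectivity, produce sets of diameter at most $11\lambda$, and leave every node within distance $2\lambda+\eta$ of a set. Since $11\lambda\le\rho_{k+1}/16$, both give $k$-skeletons. If $\lambda|E'|\ge\rho|E_k|/100$, the second saves at least $\rho|E_k|/800$. Otherwise the first does, by (9). ■

*Proof of Lemma 6:* Each witness contributes the value $r$ of its stage to the budget of its round. Call a witness $Q$ *cheap* if $\bar p(Q)\le Ar$. Every purchase adds 1 to the counters of its path, so the final prices of all witnesses sum to at most $\Phi$. The witnesses that are not cheap therefore contribute at most $\Phi/A$.

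Let $\kappa=\lceil\log(2048A)\rceil$. Fix an index $j$, a residue of $\log r$ modulo $\kappa$, and a tree $T$ of $F$ with lengths $\bar p$. Each stage has at most one successful round of index $j$. List these rounds for the stages with the chosen residue. Their parameters $\rho_1,\rho_2,\dots$ grow by factors of at least $2048A$.

For each cheap witness of the $k$th listed round whose ends lie in $T$, put into $E_k$ a chord of length $A\rho_k$ between those ends. Its first end is the one that was added to $X$.

Throughout that round, $H$ contains $T$ and all earlier witnesses, at prices no greater than $\bar p$. Distances in $G_{k-1}$ are therefore at least the current distances in $H$. Step 1 of the algorithm now gives assumption 1 of Lemma 7, and $\Lambda>17A\rho_k$ gives assumption 2.

Apply Lemma 7 and sum over trees and residues. Since $r=\rho/j^2$, the cheap witnesses of successful rounds of index $j$ contribute at most $800\kappa\,\bar p(F)/j^2$. Summing over $j$ finishes the proof. ■

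### D. The Total Cost

*Lemma 8:* $E[\Phi]=O(\beta)\mathrm{Opt}$.

*Proof:* We bound the charges and apply Lemma 2. The initial update has charge $c(F)\le\bar p(F)$.

Next consider Serve. Let $W_r$ be the size active at the start of stage $r$. The rounds of index $j$ in this stage route total size at most $(7/8)^{j-1}W_r$, and Serve charges at most $2000A\beta j^3r$ per unit. Summing over $j$ gives $O(\beta rW_r)$. A request $Q$ counts toward $W_r$ only if $r<2\bar p(Q)$, and these powers of two sum to at most $4\bar p(Q)$. The total charge of Serve is therefore $O(\beta\sum_e\ell_e\bar p_e)$.

Finally consider the purchases. The budget of a round is determined by the end of step 1. By Lemma 5, conditioned on the history up to that point,
$$\omega\le2E\bigl[\omega\cdot\mathbf 1[\text{successful}]+\Delta/A\bigr].$$
Sum over the at most $KN$ rounds, and use (6) and Lemma 6. This gives
$$E\Bigl[\sum_{\text{rounds}}\omega\Bigr]\le4E[\Phi]/A+O(E[\bar p(F)]).$$
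The purchases are charged at most 401 times this amount in expectation.

Put $w_e=\mathbf 1[e\in F]+\beta\ell_e$. Lemma 2 yields
$$E[\Phi]\le\frac{1604\,C_0}{A}E[\Phi]+O\Bigl(E\Bigl[\sum_ew_e\bar p_e\Bigr]\Bigr).$$
The variable $\Phi$ is bounded, and the first coefficient is at most $1/2$. Applying (3) with a small constant $\varepsilon$ gives $E[\Phi]=O(\sum_eg_e(w_e))$.

By Lemma 3 we have $w_e\le2$, so $g_e(w_e)=O(c_ew_e)$. Lemma 3 and (4) then give
$$E[\Phi]=O\Bigl(c(F)+\beta\sum_ec_ey_e\Bigr)=O(\beta)\mathrm{Opt}.\qquad■$$

*Proof of Theorem 1:* For each demand not routed in Section III, concatenate its kept links with the routes of its requests, and remove cycles. The resulting load on $e$ is at most $\min\{K,y_e+\bar z_e\}$. Only kept links and links of $H$ are used, and $c(H)\le\Phi$. By (1), (2), (4), and Lemma 3, the cost is at most
$$R\bigl(O(\beta)\mathrm{Opt}+\Phi\bigr)+\sum_eg_e(y_e+\bar z_e)=O(R\beta\,\mathrm{Opt}+R\Phi).$$
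For $\beta=\lceil C_1\log\min\{h,K\}\rceil$, Lemma 8 bounds its expectation by $O(R\beta)\mathrm{Opt}$. The two demand sets routed in Section III cost $O(R)\mathrm{Opt}$, and combining the three routings loses a constant factor.

To avoid computing $h$, run the algorithm for every positive integer $\beta\le\lceil C_1\log K\rceil$ and return the cheapest result. ■

## V. Tightness With Respect to the Lower Bounds

Let $\mathrm{St}$ be the least startup cost of a subgraph that connects all demand pairs. Let $\mathrm{Cvx}$ be the least value of $\sum_e\sigma_e\bigl(x_e/q_e+(x_e/q_e)^\alpha\bigr)$ over single-path routings. Both are $O(\mathrm{Opt})$.

When $R=1$, our analysis uses the optimum only through these two quantities. The forest $F_0$ is charged to $\mathrm{St}$, while the reference routing and the large demands are charged to $\mathrm{Cvx}$. No such analysis can improve on Theorem 1 in the worst case.

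*Theorem 9:* For every fixed $\alpha>1$, there are arbitrarily large homogeneous instances with $K\le N$ unit demands such that
$$\mathrm{Opt}=\Omega(\log N)\,(\mathrm{St}+\mathrm{Cvx}).$$
Since $h\le N+1$, the gap is both $\Omega(\log h)$ and $\Omega(\log K)$.

*Proof:* Let $q=2^L$ with $L\ge4$, and take $n=2^{q+2}$ disjoint complete binary trees with $q$ leaves each. While two unmatched leaves are at least $q$ hops apart, match them by a new link.

The resulting graph has maximum degree 3. Every cycle has more than $q$ links, as one sees from its last added link. The unmatched leaves lie in one ball of radius $q-1$, so there are at most $3\cdot2^q\le nq/2$ of them. The number of matching links is thus between $nq/4$ and $nq/2$. Also $\log N=\Theta(q)$.

For each matching link, create a unit demand between the roots of the two trees that it joins. Let $f_e(x)=\sigma_e(1+(x/q)^\alpha)$ for $x>0$. Matching links have $\sigma_e=1$. The $nq/2^k$ tree links with $2^k$ leaves below them form *level* $k$ and have $\sigma_e=2^{-k(\alpha-1)/2}$.

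The direct path of a demand, through its own matching link, has startup cost $O(1)$. Fewer than $n$ such paths suffice to connect all pairs, so $\mathrm{St}=O(n)$. Using all direct paths puts load at most $2^k$ on each link of level $k$ and load 1 on each matching link. This shows that $\mathrm{Cvx}=O(n)$.

Now consider a routing of cost at most $\varepsilon nq$, where $\varepsilon\le1/8$. It uses at most $nq/8$ matching links, so at least $nq/8$ demands avoid their own matching link. By the bound on cycles, each of them travels at least $q-2L\ge q/2$ hops. The sum of all loads is therefore at least $nq^2/16$.

On the other hand, Hölder's inequality bounds the total load on level $k$ by
$$q\Bigl(\frac{nq}{2^k}\Bigr)^{1-1/\alpha}\bigl(\varepsilon nq\,2^{k(\alpha-1)/2}\bigr)^{1/\alpha}=\varepsilon^{1/\alpha}nq^2\,2^{-k(\alpha-1)/(2\alpha)}.$$
It likewise bounds the total load on the matching links by $\varepsilon^{1/\alpha}nq^2$. These bounds sum to $O(\varepsilon^{1/\alpha}nq^2)$. Hence $\varepsilon=\Omega(1)$, and $\mathrm{Opt}=\Omega(nq)$. ■

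## VI. Conclusion

In homogeneous undirected networks, min-power routing with startup costs can be approximated within a factor logarithmic in the order of the largest clique minor. In particular, it has a constant approximation on every family that excludes a fixed minor.

Two questions remain. Theorem 9 is a gap between the optimum and two lower bounds, and we do not prove a matching computational hardness result. We also do not know whether the factor $R$ can be removed on planar networks.
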